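# A Log-Star Threshold for the Local Oscillation of Generalized Empirical Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimates of the hazard rate from left-truncated durations can be analyzed through a generalized empirical distribution function whose weights depend on time. We determine how irregular these weights may be. The summands are assumed to be càdlàg, with bounded increments whose variances are at most proportional to their means. We derive upper bounds and worst-case lower bounds for the local oscillation, in which the roughness of the summands enters on the scale of the iterated logarithm $\log^*$. The usual rate holds for all admissible bandwidths if $\log^*$ of the total variation has an exponential tail, and no weaker tail bound suffices. In particular, the rate can fail for bounded, piecewise linear weights. We also find the best constant, and a sharp $\log^*$ condition in the central limit theorem for bounded càdlàg processes with $E(Z(t)-Z(s))^2\le\kappa|t-s|$.

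*Keywords.* local oscillation, time-dependent weights, left-truncation, lower bound, central limit theorem

## 1 Introduction and Summary

Loans enter a credit study at different ages, and many leave it before any event is recorded. The cumulative hazard rate is then estimated by dividing each event by the size of the population at risk (Turnbull 1976). Smoothing this estimate with a bandwidth parameter $p_n$ requires control of its error on all intervals of mass $p_n$ at once.

For the empirical distribution function, the exact size of this local oscillation is due to Stute (1982). Schäfer (1986) covers right-censored data, and Weißbach (2006) turns such bounds into consistency of kernel estimates. Weißbach, Poniatowski and Krämer (2013), henceforth WPK, include left-truncation by way of a generalized empirical distribution function. Its distinctive feature is that every observation carries a bounded weight which may change with time, as the exposure to a debtor does. Their Theorem 2 asserts the oscillation rate $\sqrt{p_n\log(n)/n}$ with no condition on how the weights change. The proof gives an almost sure bound for each fixed interval and then takes it to hold for the supremum.

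The present paper shows how far this last step can be justified. It is invalid in general, even when the bounds for fixed intervals are granted. Very little is missing, however. Let $\log^*x$ be the number of binary logarithms needed to bring $x$ down to one or below, and let $V$ be the total variation of a summand. Given the bounds for fixed intervals, the rate holds for all admissible bandwidths when $\log^*V$ has an exponential tail. Integrability of any fixed iterate of the logarithm of $V$ is therefore more than enough. For every weaker tail bound we construct a counterexample within the truncation and censoring design of WPK. Their bound for Turnbull's estimator itself, whose summands are monotone, remains true.

The closest earlier work concerns the central limit theorem in $C[0,1]$, see Strassen and Dudley (1969), Dudley (1974) or Giné (1974). Hahn (1977) identifies the bounds on $E(Z(t)-Z(s))^2$ which imply that theorem on their own, and $\kappa|t-s|$ is not among them; see also Hahn and Klass (1977). Without such a bound, Jain and Marcus (1975) cover paths with modulus of continuity $(\log(1/h))^{-\alpha}$, $\alpha>1/2$. Andersen et al. (1988) extend this to conditions on local suprema. We show that for bounded processes with $E(Z(t)-Z(s))^2\le\kappa|t-s|$, the modulus $o((\log^*(1/h))^{-1/2})$ suffices, and that $o$ cannot be replaced by $O$. We know of no earlier result on this scale.

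Counterexamples made of narrow random peaks are classical in this literature. What we add is a count of how many independent paths can have a peak at the same place.

## 2 Bounding the local oscillation

Let $\mathbf S_i$ be i.i.d. random vectors in $\mathbb R^3$ with first coordinate $S_i^1$, and let $\Delta_i^t=\Delta^t(\mathbf S_i)$ be bounded nonnegative weights. Let $G$ be a continuous function and $G_n$ an estimate of it which is symmetric in the observations, both positive at the $S_i^1$. Following WPK, we consider on an interval $[A,B]$

$$\Psi_n(t):=\frac1n\sum_{i=1}^n\frac{\mathbb 1_{\{S_i^1\le t\}}\Delta_i^t}{G_n(S_i^1)},\qquad Z_i(t):=\frac{\mathbb 1_{\{S_i^1\le t\}}\Delta_i^t}{G(S_i^1)}.$$

We call the $Z_i$ the summands and write $Z$ for a generic one. For a function $z$ and $I=[a,b]$, put $z(I):=z(b)-z(a)$. The assumptions of WPK are:

**(B1)** $M:=\sup_{[A,B]}1/G$ is finite.

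**(B2)** If $S_i^1\notin[A,B]$, then $Z_i$ is constant on $[A,B]$ or $G_n(S_i^1)=G(S_i^1)$.

**(B3)** $\Psi(t):=EZ(t)$ is positive, continuous and strictly increasing on $[A,B]$.

**(B4)** $\limsup_n\sqrt{n/\log n}\,\sup_{[A,B]}|G_n-G|=D_G<\infty$ almost surely.

We add:

**(C)** The paths of $Z$ are right-continuous with left limits (càdlàg), and there are constants $g,\sigma>0$ such that $|Z(I)|\le g$ and $\operatorname{Var}Z(I)\le\sigma^2\Psi(I)$ for all $I\subseteq[A,B]$.

These two inequalities correspond to (12) and (13) in WPK. The second follows from the first for nondecreasing summands, and we grant it in general. A specification satisfying (B1)–(B4) and (C) is called a *model*.

A sequence $p_n\in(0,1)$ is *admissible* if $p_n\to0$ and $np_n/\log n\to\infty$. We put

$$\Omega_n:=\sup_{I\subseteq[A,B],\,\Psi(I)\le p_n}|\Psi_n(I)-\Psi(I)|,\qquad r_n:=\sqrt{\frac{p_n\log n}{n}},\qquad\gamma:=\limsup_{n\to\infty}\frac{\log(1/p_n)}{\log n}.$$

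Theorem 2 of WPK states that $\limsup\Omega_n/r_n$ is almost surely finite.

To measure roughness we invert the truncated variation (see Łochowski 2013). For $k\in\mathbb N$ let

$$v_k(z):=\min\Big\{\epsilon\ge0:\ \sum_j(|z(I_j)|-\epsilon)_+\le k\ \text{ for all finite families of non-overlapping } I_j\subseteq[A,B]\Big\}.$$

Then $v_k(Z)\le g$, and $v_k(Z)=0$ if the total variation $V$ of $Z$ is at most $k$. If $Z$ has modulus of continuity $\omega$, then $v_k(Z)\le\omega(g(B-A)/k)$, because at most $k/g$ of the $I_j$ are longer than $g(B-A)/k$. Finally $v_k(Z)\downarrow0$, since càdlàg functions are uniform limits of step functions.

A *gauge* is a nonincreasing function $w:\mathbb N\to[0,1]$ with limit zero. For $q\in\{1,\infty\}$, let $\mathcal M_q(w)$ be the class of models with

$$\|v_k(Z)\|_{L^q}\le w(k)\quad\text{for all large }k.\tag{1}$$

Every model lies in some $\mathcal M_1(w)$. Define $\tau_0:=1$ and $\tau_{m+1}:=2^{\tau_m}$, so that $\log^*x=\min\{m:\tau_m\ge x\}$. The effect of the gauge is described by

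$$H_{n,1}:=\min_{m\ge0}\{m+n\,w(\tau_m)\},\qquad H_{n,\infty}:=\sum_{m=1}^n w(\tau_m).$$

**Theorem 1.** *For every model in $\mathcal M_q(w)$ and every admissible $p_n$, almost surely*

$$\Omega_n\le\big(\sigma\sqrt{2\gamma}+\sigma D_GM+o(1)\big)\,r_n+3\max(g,2)\,\frac{H_{n,q}}n .$$

The idea is as follows. By (C), a path makes a noticeable move on only polynomially many, in $n$ and $l$, of the $2^l$ dyadic intervals of level $l$, on average. If one path moves on a short interval of level $l$, an independent path will not move inside it before a level exponential in $l$. The $m$-th path to move near a given point must therefore wait until level $\tau_m$. The proof is in Appendix A.

For the converse we use a design which satisfies (A1)–(A3) of WPK. The event age $T$ and the censoring age $C$ are standard exponential, the truncation age $L$ is standard normal, and the three are independent. With $X=\min(T,C)$ and $\delta=\mathbb 1_{\{T<C\}}$, we observe $\mathbf S=(X,L,\delta)$ conditionally on $L\le X$. We take

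$$[A,B]=[1,4],\qquad G(t)=P(L\le t\le X\mid L\le X),\qquad G_n(t)=\frac1n\sum_{i=1}^n\mathbb 1_{\{L_i\le t\le X_i\}}.\tag{2}$$

The weight $\Delta^t=\delta$ gives Turnbull's estimator of the cumulative hazard rate $\Lambda(t)=t$. Only this weight will be changed.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every gauge $w$ and $q\in\{1,\infty\}$, there is a weight $0\le\Delta^t\le2$, continuous in $t$, which makes (2) a model in $\mathcal M_q(w)$ with $\Psi=\Lambda$, and for which almost surely, for all large $n$,*

$$\sup_{2\le t\le2+2^{-n}}\big\{\Psi_n([2,t])-\Psi([2,t])\big\}\ \ge\ \frac{cH_{n,q}-2\log n}{n}.\tag{3}$$

*For $q=1$ the weight is piecewise linear with finitely many pieces, and $P(V>k)\le w(k)$ for all large $k$.*

The proof is in Appendix B. Since eventually $2^{-n}\le p_n$, the right side of (3) is a lower bound for $\Omega_n$. Its term $\log(n)/n$ is $o(r_n)$. So the second term in Theorem 1 has the right order whenever it matters. The constant in the first term cannot be lowered either, as we show in Appendix C.

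**Theorem 3.** *Let $p_n$ be admissible, $\sigma,M>0$, $D_G\ge0$ and $1/2<\theta<1$. There is a model with these constants, in a class $\mathcal M_\infty(w)$ with bounded $H_{n,\infty}$, such that almost surely*

$$\limsup_{n\to\infty}\Omega_n/r_n\ge\sigma\sqrt{2\gamma}+\theta\sigma D_GM.$$

This example uses an unfavorable estimate $G_n$. For Turnbull's estimator one may take $\sigma^2=M$, $D_G=0$ and $w=0$, and Theorem 1 gives $\limsup\Omega_n/r_n\le\sqrt{2\gamma M}$.

**Corollary 4.** *Let $w$ be a gauge and $q\in\{1,\infty\}$.*

*(a) For a given admissible $p_n$, the rate $\Omega_n=O(r_n)$ holds almost surely for all models in $\mathcal M_q(w)$ if and only if $H_{n,q}=O(\sqrt{np_n\log n})$.*

*(b) It holds for all these models and all admissible $p_n$ if and only if $H_{n,q}=O(\log n)$. For $q=1$ this means that $w(k)=O(e^{-\beta\log^*k})$ for some $\beta>0$.*

All corollaries are proved in Appendix D. Their conditions are necessary for a class, and need not be so for each of its members. Since $Ev_k(Z)\le gP(V>k)$, part (b) and the last sentence of Theorem 2 give the tail condition on $\log^*V$ from Section 1.

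As an illustration, take $p_n=n^{-\gamma}$ with $0<\gamma<1$, and $w(k)=(1+\log^*k)^{-\alpha}$. Then $H_{n,1}\asymp n^{1/(1+\alpha)}$, and $H_{n,\infty}\asymp n^{1-\alpha}$ for $\alpha<1$. The rate holds throughout $\mathcal M_1(w)$ exactly when $\alpha\ge(1+\gamma)/(1-\gamma)$, and throughout $\mathcal M_\infty(w)$ exactly when $\alpha\ge(1+\gamma)/2$.

No bandwidth works for all models. Given an admissible $p_n$, the gauge $w(k):=\sup\{\sqrt{p_j}:j\ge\max(1,\log^*k)\}$ has $w(\tau_m)\ge\sqrt{p_n}$ for $m\le n$, and hence

$$H_{n,1}\ge n\sqrt{p_n}.\tag{4}$$

For the corresponding weight in Theorem 2, $\Omega_n/r_n\to\infty$ almost surely.

## 3 Two applications

We first return to kernel smoothing, restricting attention to a deterministic bandwidth $p_n$. The derivative $\psi$ of $\Psi$, which is the hazard rate when $\Psi=\Lambda$, is estimated by

$$\psi_n(t):=\int\frac1{p_n}K\Big(\frac{t-s}{p_n}\Big)\,d\Psi_n(s),$$

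where the integral is defined through integration by parts. The choice of the kernel matters here.

**Corollary 5.** *Let $p_n$ be admissible, and consider models for which $\psi$ exists and is Lipschitz-continuous.*

*(a) Let $K$ be Lipschitz-continuous with compact support and integral one, such as the bi-square kernel. Then for every such model and every $[a,b]\subset(A,B)$, almost surely*

$$\sup_{[a,b]}|\psi_n-\psi|=O\Big(\sqrt{\log(n)/(np_n)}+p_n\Big).$$

*(b) The rectangular kernel estimate $\psi_n(t)=\Psi_n([t-p_n/2,t+p_n/2])/p_n$ is strongly uniformly consistent on all $[a,b]\subset(A,B)$, for all such models in $\mathcal M_q(w)$, if and only if $H_{n,q}=o(np_n)$. For some bounded piecewise linear weight in design (2), its uniform error on $[3/2,3]$ tends to infinity almost surely.*

The second application does not involve the form of the summands. We say that a process $Z$ satisfies the central limit theorem if $n^{-1/2}\sum_{i\le n}(Z_i-EZ_i)$ converges weakly, under the uniform norm, to a continuous Gaussian process.

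**Corollary 6.** *Consider the uniformly bounded càdlàg processes on $[0,1]$ which satisfy $E(Z(t)-Z(s))^2\le\kappa|t-s|$ for some $\kappa$.*

*(a) All such processes with property (1) satisfy the central limit theorem if and only if*

$$w(k)=o\big(1/\log^*k\big)\quad(q=1),\qquad\qquad w(k)=o\big(1/\sqrt{\log^*k}\,\big)\quad(q=\infty).$$

*(b) In particular, $E\log^*V<\infty$ is sufficient. So is a nonrandom modulus of continuity $\omega(h)=o((\log^*(1/h))^{-1/2})$, where $o$ cannot be replaced by $O$.*

## A Proof of Theorem 1

Put $\ell:=\Psi([A,B])$ and use $(\Psi(t)-\Psi(A))/\ell$ as the time variable of the paths. This leaves $v_k$ unchanged. Time now runs through $[0,1]$, $\Psi(I)=\ell|I|$, and

$$|Z(I)|\le g,\qquad EZ(I)^2\le\kappa|I|\tag{5}$$

with $\kappa=\sigma^2\ell+\ell^2$. The *cells* of level $l$ are the intervals $((j-1)2^{-l},j2^{-l}]$, and the *grid* of level $l$ consists of their endpoints. Let $t_l:=2^{-l}\lceil2^lt\rceil$, so that $t_l\downarrow t$, and let $d=d_n:=\lceil20\log_2n\rceil$.

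We bound in turn the error of rounding to level $d$, the oscillation on that grid, and the effect of estimating $G$.

**Step 1: Rounding.** Let

$$\rho_n:=\sup_{t\in[0,1]}\sum_{i=1}^n|Z_i(t_d)-Z_i(t)|.$$

Using only (1), (5) and the càdlàg property, we show that almost surely

$$\rho_n\le\max(g,2)\,H_{n,q}+O(\log n).\tag{6}$$

Say that observation $i\le n$ *marks* a cell $Q$ of level $l>d$ if

$$|Z_i(t_{l-1})-Z_i(t_l)|>\frac1{nl^2}\qquad\text{for }t\in Q.$$

The points $t_{l-1}$ and $t_l$ are the same for all $t\in Q$, and they are at most $2^{-l}$ apart. By Markov's inequality, $i$ marks $Q$ with probability at most $\beta_l:=\kappa n^2l^42^{-l}$.

Let $E_n$ be the event that, for some $i\ne j$ and some $d<l\le l'\le2^{l/10}$, a cell of level $l'$ marked by $j$ lies in a cell of level $l$ marked by $i$. The smaller cell determines the larger one, so independence gives

$$P(E_n)\le n^2\sum_{l>d}\beta_l\sum_{l'\le2^{l/10}}2^{l'}\beta_{l'}\le\kappa^2n^6\sum_{l>d}l^42^{-l/2}=O(n^{-3}).$$

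Call a cell $Q$ of level $l$ *rough* for $j$ if $|Z_j(t)-Z_j(s)|>v_l(Z_j)+1/n$ for some $s,t\in Q$. By the definition of $v_l$, at most $nl$ cells of level $l$ are rough for $j$. Let $E_n'$ be the event that some cell of level $l>d$ is marked by one observation and rough for another. Conditioning on the latter observation gives

$$P(E_n')\le n^2\sum_{l>d}nl\,\beta_l=O(n^{-3}).$$

Almost surely, neither event occurs for large $n$. Take such an $n\ge32$ and any $t\in(0,1]$. Let $i_1,\dots,i_s$ be the observations which mark some cell containing $t$. Let $l_m$ be the smallest level at which $i_m$ does so, ordered so that $l_1\le\dots\le l_s$.

We have $l_1>d\ge100>20\tau_2$. Since $E_n$ does not occur,

$$l_{m+1}>2^{l_m/10}\ge32\cdot2^{l_m/20}.$$

So the $l_m$ increase strictly, and by induction $l_m\ge20\tau_{m+1}$.

An observation outside this list contributes at most $\sum_{l>d}1/(nl^2)\le1/n$ to the sum defining $\rho_n$, by right-continuity. Observation $i_1$ contributes at most $g$.

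Now let $i=i_m$ with $m\ge2$, and put $l=l_{m-1}\ge\tau_m$. Up to level $l$, observation $i$ marks no cell containing $t$, so $|Z_i(t_d)-Z_i(t_l)|\le1/n$. The cell of level $l$ containing $t$ and $t_l$ is marked by $i_{m-1}$, and is therefore not rough for $i$. Hence

$$|Z_i(t_l)-Z_i(t)|\le v_l(Z_i)+1/n\le v_{\tau_m}(Z_i)+1/n.$$

Summing these contributions, we obtain

$$\rho_n\le g+2+\max_\pi\sum_{m=1}^nv_{\tau_m}(Z_{\pi(m)}),\tag{7}$$

where $\pi$ runs through the permutations of $\{1,\dots,n\}$.

For $q=\infty$, (6) follows at once. For $q=1$, let $m$ attain the minimum in $H_{n,1}$. If necessary, raise it to a fixed $m_0$ such that (1) holds for $k\ge\tau_{m_0}$. Then $m+nw(\tau_m)\le H_{n,1}+m_0$, and the maximum in (7) is at most $gm+\sum_iv_{\tau_m}(Z_i)$. Since $e^x\le1+2x$ on $[0,1]$, we have $E\exp(v_{\tau_m}(Z)/g)\le\exp(2w(\tau_m)/g)$. Thus

$$P\Big(\sum_{i=1}^nv_{\tau_m}(Z_i)>2nw(\tau_m)+2g\log n\Big)\le n^{-2},$$

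and the Borel–Cantelli lemma gives (6).

**Step 2: The grid.** This step is the usual blocking argument. Let $W_i$ be i.i.d. and centered, with $|W_i|\le2g$ and variance at most $u^2$. Bernstein's bound on the exponential moments (Boucheron et al. 2013, Theorem 2.10) and Doob's inequality give, for $x>0$,

$$P\Big(\max_{n\le N}|W_1+\dots+W_n|>u\sqrt{2Nx}+gx\Big)\le2e^{-x}.\tag{8}$$

Write $\zeta_n:=\sum_{i\le n}(Z_i-EZ_i)$ and fix $\epsilon\in(0,1)$. Let $N$ run through the numbers $\lceil(1+\epsilon)^j\rceil$, and $p$ through the integer powers of $1+\epsilon$ in $[1/N,\min(1,\ell)]$. Let $l(p)$ be the smallest level with $\ell2^{-l(p)}\le\epsilon p$. We apply (8) to $\zeta_n(I)$, with $u^2=\sigma^2\Psi(I)$, for two families of intervals:

- for each $p$, the $O(1/p)$ intervals with endpoints in the grid of level $l(p)$ and $\Psi(I)\le(1+\epsilon)p$, taking $x=\log(1/p)+\epsilon\log N$;
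- the $O(N^{40})$ intervals with endpoints in the grid of level $d_N$, taking $x=41\log N$.

The probability that any of these bounds fails is $O(N^{-\epsilon}\log N)$, which is summable in $j$.

For large $n$, choose the smallest $N\ge n$ and the smallest $p\ge p_n$, and put $l=l(p)\le d$. If $\Psi([a,b])\le p_n$, then

$$\zeta_n([a_d,b_d])=\zeta_n([a_l,b_l])+\zeta_n([a_d,a_l])-\zeta_n([b_d,b_l]).$$

The first interval on the right belongs to the first family. The other two belong to the second and have mass at most $\epsilon p$. Since $\log n=o(nr_n)$, almost surely and uniformly in $[a,b]$,

$$\frac{|\zeta_n([a_d,b_d])|}{nr_n}\le\sigma(1+\epsilon)^{3/2}\sqrt{2(\gamma+\epsilon)}+2\sigma(1+\epsilon)\sqrt{82\epsilon}+o(1).$$

Undoing the rounding costs at most $2\rho_n+n\ell2^{-d}$. Letting $\epsilon\downarrow0$ along a sequence, we obtain

$$\sup_{\Psi(I)\le p_n}|\zeta_n(I)|/n\le(\sigma\sqrt{2\gamma}+o(1))\,r_n+2\rho_n/n.\tag{9}$$

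**Step 3: The estimated denominator.** For the rounded intervals $I'=[a_d,b_d]$, condition (C) gives $EZ(I')^2\le(\sigma^2+o(1))p_n$, and hence $E|Z(I')|\le(\sigma+o(1))\sqrt{p_n}$. Apply (8) to $|Z_i(I')|-E|Z_i(I')|$ with $N=n$ and $x=42\log n$. There are $O(n^{40})$ such intervals, and the deviations are $O(nr_n)=o(n\sqrt{p_n})$. So almost surely

$$\sup_{\Psi(I)\le p_n}\frac1n\sum_{i=1}^n|Z_i(I)|\le(\sigma+o(1))\sqrt{p_n}+2\rho_n/n.\tag{10}$$

Finally,

$$\Psi_n(I)-\Psi(I)=\frac{\zeta_n(I)}n+\frac1n\sum_{i=1}^n\Big(\frac{G(S_i^1)}{G_n(S_i^1)}-1\Big)Z_i(I).\tag{11}$$

By (B2), only terms with $S_i^1\in[A,B]$ contribute to the last sum. By (B1) and (B4), their brackets are at most $(D_GM+o(1))\sqrt{\log(n)/n}$ in absolute value. Inserting (9) and (10) gives

$$\Omega_n\le(\sigma\sqrt{2\gamma}+\sigma D_GM+o(1))\,r_n+(2+o(1))\rho_n/n,$$

and (6) completes the proof. For later use we note that the term with $\rho_n$ is absent when $I$ is restricted to the grid of level $d$. □

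## B Proof of Theorem 2

**Step 1: The weight.** All probabilities are conditional on $L\le X$. If $F^L$ is the standard normal distribution function, then $F^L(L)/F^L(X)$ is uniform on $[0,1]$ and independent of $(X,\delta)$. From its binary digits we generate, independently of each other:

- a fair sign $\xi$;
- locations $U_1,U_2,\dots$, uniform on $[2,3]$;
- an integer $J\ge0$ with $P(J\ge j)=w(3j)$ for $j\ge1$.

Put $a_j:=\mathbb 1_{\{J\ge j\}}$ if $q=1$, and $a_j:=w(3j)$ if $q=\infty$. In both cases $a_j\downarrow0$ and $\|a_j\|_{L^q}=w(3j)$. With $\phi(x):=(1-|x-1|)_+$ and $\eta:=\delta\,\mathbb 1_{\{1\le X\le2\}}$, define

$$Y(t):=\sup_{j\ge1}a_j\,\phi\big(2^j(t-U_j)\big),\qquad\Delta^t:=\delta+\eta\,\xi\,G(X)\,Y(t).$$

The $j$-th peak is supported on $[U_j,U_j+2^{1-j}]$. The function $Y$ is continuous, takes values in $[0,1]$ and vanishes for $t\le2$. For $q=1$ it has finitely many linear pieces. Hence $0\le\Delta^t\le2$, and

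$$Z=Z^0+\eta\xi Y,\qquad Z^0(t):=\delta\,\mathbb 1_{\{X\le t\}}/G(X).$$

**Step 2: The assumptions.** The function $G$ is proportional to $F^L(t)e^{-2t}$, which gives (B1). If $X\notin[1,4]$, then $Z$ is constant on $[1,4]$, which gives (B2). Uncensored observations have subdensity $G$, so $EZ(t)=EZ^0(t)=t$, which gives (B3). Since $G_n$ is a difference of two empirical distribution functions, the law of the iterated logarithm gives (B4) with $D_G=0$.

The increment of the $j$-th peak over $I$ is at most $\min(1,2^j|I|)$ in absolute value. It is nonzero with probability at most $4\cdot2^{-j}$. Therefore

$$E\big[Y(I)^2\mid J\big]\le4\sum_{j\ge1}\min(2^{-j},2^j|I|^2)\le16|I|.\tag{12}$$

Also $0\le Z^0(I)\le M$, and the two parts of $Z$ are uncorrelated. So (C) holds with $g=M+1$ and $\sigma^2=M+16$.

The maximum of the first $j-1$ peaks has total variation at most $2(j-1)$, and $Y$ exceeds it by an amount in $[0,a_j]$. Thus $v_k(Z)\le a_j$ whenever $M+2(j-1)\le k$. For $k\ge3M$ we may take $j=\lfloor k/3\rfloor+1$, which gives $\|v_k(Z)\|_{L^q}\le w(3j)\le w(k)$. For $q=1$ it also gives $P(V>k)\le P(J\ge j)\le w(k)$. The same bounds hold for the process $\eta\xi Y$.

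**Step 3: Nesting the peaks.** Condition on $(X_i,\delta_i,\xi_i,J_i)_{i\le n}$, with $n\ge4$. Let $i_1,\dots,i_s$ be distinct observations with $\eta_i\xi_i=1$, selected on the basis of these variables. Put $\nu:=\log^*n$ and $k_m:=\tau_{\nu+2m}$, so that $k_0\ge n$. We construct intervals

$$[2,2+2^{-n}]=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_s,\qquad|Q_m|\ge2^{-k_m},$$

where $Q_m$ depends only on the locations belonging to $i_1,\dots,i_m$.

Given $Q_{m-1}$, write $k=k_{m-1}$. Take the first $j$ with $k+2\le j\le k_m=2^{2^k}$ for which $U_{i_m,j}$ lies in the left half of $Q_{m-1}$. The probability that there is none is at most

$$\exp\big(-(2^{2^k}-k-1)2^{-k-1}\big)\le e^{-k}\le e^{-n}.$$

The support of this peak has length $2^{1-j}\le|Q_{m-1}|/2$, so it lies in $Q_{m-1}$. Let $Q_m$ be the middle half of the support. Then $|Q_m|=2^{-j}\ge2^{-k_m}$, and $Y_{i_m}\ge a_{i_m,k_m}/2$ on $Q_m$.

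Let $t^*$ be the midpoint of $Q_s$, and put $t^*=2$ if the construction fails. This point is conditionally independent of the locations of all observations with $\xi_i=-1$. By (12) and $Y(2)=0$, the sum of their values $Y_i(t^*)$ has expectation at most $4n2^{-n/2}$. So, outside an event of probability at most $ne^{-n}+4n2^{-n/2}$,

$$\sum_{\eta_i\xi_i=1}Y_i(t^*)\ge\frac12\sum_{m=1}^sa_{i_m,k_m},\qquad\sum_{\eta_i\xi_i=-1}Y_i(t^*)\le1.$$

These probabilities are summable. Moreover, almost surely $1/2\le G/G_n\le2$ on $[1,4]$ for large $n$, the $Z_i^0$ are nondecreasing, and $n\Psi(Q_0)\le1$. Hence almost surely, for all large $n$ for which a selection is made,

$$n\big\{\Psi_n([2,t^*])-\Psi([2,t^*])\big\}\ge\frac14\sum_{m=1}^sa_{i_m,k_m}-3.\tag{13}$$

The right side of (13) is also a lower bound for $\sum_{i\le n}\eta_i\xi_iY_i(t^*)$.

**Step 4: Selecting the observations.** Put $c_0:=P(\eta\xi=1)\in(0,1/2]$ and $c:=c_0/16$.

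Let $q=\infty$. By the strong law of large numbers we can eventually select $s=\lceil c_0n/2\rceil$ observations. Since $3k_m\le\tau_{\nu+2m+1}$ and $w$ is nonincreasing,

$$\sum_{m=1}^sa_{i_m,k_m}\ge\sum_{m=1}^sw(\tau_{\nu+2m+1})\ge\frac{H_{2s,\infty}-\nu-2}2\ge\frac{c_0H_{n,\infty}-\nu-2}2.$$

Together with (13), this gives (3).

Let $q=1$, and write $H=H_{n,1}$. If $cH<2\log n$, then (3) holds with $t=2$. Otherwise put $\mu:=\lfloor H/2\rfloor$. The definition of $H$ gives $nw(\tau_\mu)\ge H/2$. The number of observations with $\eta_i\xi_i=1$ and $J_i\ge\tau_{\mu-1}$ is binomial, and for large $n$ its mean is

$$nc_0\,w(3\tau_{\mu-1})\ge nc_0\,w(\tau_\mu)\ge c_0H/2.$$

By Chernoff's bound, this number is below $c_0H/4$ with probability at most $e^{-c_0H/16}\le n^{-2}$. So we can eventually select $s=\lceil c_0H/4\rceil$ of these observations. For large $n$ we have $\nu+2s\le\nu+H/4+2\le\mu-1$. Thus $k_m\le J_{i_m}$ and $a_{i_m,k_m}=1$ for all $m\le s$. The right side of (13) is then at least $cH-3$, which gives (3). □

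## C Proof of Theorem 3

Choose a subsequence $n_j$ with $\log(1/p_{n_j})/\log n_j\to\gamma$ and $p_{n_j}\le2^{-j^2-1}/(1+\sigma^2)$. In the block $[3+2^{-j},3+2^{1-j}]$, place $N_j:=\lfloor2^{-j-1}/p_{n_j}\rfloor$ non-overlapping triangular peaks of half-width $p_{n_j}$ and height $\sqrt{p_{n_j}}$. Then $N_j\ge2^{j^2-j}$ and $N_j=n_j^{\gamma+o(1)}$. Give all peaks independent fair signs, generated from a uniform coordinate $S^2$, and call their sum $Y$.

If $s<t$ lie in the support of the same peak, then $|Y(t)-Y(s)|\le\sqrt{t-s}$. Otherwise $Y(s)$ and $Y(t)$ are independent and centered, and $Y(s)^2+Y(t)^2\le t-s$. In either case $\operatorname{Var}Y(I)\le|I|$ and $|Y(I)|\le\sqrt{2|I|}$.

Let $[A,B]=[1,4]$ and $G\equiv1/M$. Let $S^1$ be uniform on $[2-1/\theta,2]$ and independent of $S^2$, so that $P(S^1\ge1)=\theta$. The weight $\Delta^t:=(\sigma^2+(t-2)_++\sigma Y(t))/M$ is bounded and nonnegative on $[1,4]$, and

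$$Z(t)=\sigma^2\,\mathbb 1_{\{S^1\le t\}}+(t-2)_++\sigma Y(t).$$

Conditions (B1) and (B3) are clear, and (C) follows from

$$\operatorname{Var}Z(I)\le\sigma^4P(S^1\in I)+\sigma^2\big|I\cap[3,4]\big|\le\sigma^2\Psi(I).$$

The Hölder bound on $Y$ gives $v_k(Z)=O(k^{-1/2})$ with a nonrandom constant. For the corresponding gauge, $H_{n,\infty}$ is bounded.

For $n=n_j$, take the first peak in block $j$ for which the sum of the signs over the $n$ observations is largest. Let $\xi_1,\dots,\xi_n$ be its signs, $\Sigma_n$ their sum, and $I_n$ the left half of its support.

For fixed $x>0$, a sum of $n$ fair signs exceeds $\sqrt{2xn\log n}$ with probability $n^{-x+o(1)}$, by Stirling's formula. For $0<x<\gamma$, therefore,

$$P\big(\Sigma_n\le\sqrt{2xn\log n}\big)\le\exp(-n^{\gamma-x+o(1)}).$$

Also $P(\Sigma_n<0)\le2^{-N_j}$, which covers $\gamma=0$. So almost surely $\Sigma_n\ge(\sqrt{2\gamma}-o(1))\sqrt{n\log n}$ along the subsequence.

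For $n$ outside the subsequence, put $\xi_i=1$. With $e_n:=\min(1/2,\,D_GM\sqrt{\log(n)/n})$, define

$$G_n(S_i^1):=\frac1{M(1+e_n\xi_i)}\quad\text{if }S_i^1\ge1,$$

and $G_n:=G$ at all other points. The $S_i^1$ are almost surely distinct, $G_n$ is symmetric in the observations, and (B2) and (B4) hold.

Along the subsequence, $\Psi(I_n)=p_n$ and $Z_i(I_n)=p_n+\sigma\sqrt{p_n}\,\xi_i$. Thus (11) gives

$$\Psi_n(I_n)-\Psi(I_n)=\sigma\sqrt{p_n}\,\frac{\Sigma_n}n+\sigma\sqrt{p_n}\,e_n\,\frac{\#\{i\le n:S_i^1\ge1\}}n+O(e_np_n).$$

Dividing by $r_n$ and applying the strong law of large numbers proves the theorem. □

## D Proofs of the Corollaries

If $\log^*k=m\ge1$, then $w(\tau_m)\le w(k)\le w(\tau_{m-1})$. We use this to pass between $w(k)$ and $w(\tau_m)$.

**Proof of Corollary 4.** Part (a) follows from Theorems 1 and 2, because $\log n=o(nr_n)$. It implies the sufficiency in (b).

Suppose that $H_{n,q}/\log n$ is unbounded. Put $b_n:=\min\{\log n,\ \max_{2\le j\le n}H_{j,q}/\log j\}$, which tends to infinity. Then $p_n=b_n\log(n)/n$, for large $n$, defines an admissible sequence. For the infinitely many $n$ at which the maximum is attained at $j=n$, we have $H_{n,q}/\sqrt{np_n\log n}\ge\sqrt{b_n}$. So the condition in (a) fails.

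If $w(\tau_m)=O(e^{-\beta m})$, the choice $m=\lceil\log(n)/\beta\rceil$ shows that $H_{n,1}=O(\log n)$. Conversely, if $H_{n,1}\le c_1\log n$ for large $n$, the choice $n=\lfloor e^{m/c_1}\rfloor$ gives $w(\tau_m)\le m/n$, which decays exponentially in $m$. □

**Proof of Corollary 5.** (a) The smoothing bias is $O(p_n)$, and the remaining error is

$$p_n^{-2}\int K'\Big(\frac{t-s}{p_n}\Big)(\Psi_n-\Psi)(s)\,ds.$$

Let $\bar s$ be $s$ rounded to level $d$ in the time scale of Appendix A. By (5), the integral $\int_A^Bn^{-1}\sum_i|Z_i(\bar s)-Z_i(s)|\,ds$ has expectation $O(n^{-10})$, so it is almost surely $O(n^{-8})$. By (11), replacing $(\Psi_n-\Psi)(s)$ with $(\Psi_n-\Psi)(\bar s)$ therefore changes the error by $O(n^{-6})$, uniformly in $t$.

Since $\int K'=0$, we may also subtract $(\Psi_n-\Psi)(\bar t)$. What remains are increments over grid intervals of mass $O(p_n)$. These are uniformly $O(r_n)$ by the last sentence of Appendix A, applied to a multiple of $p_n$. The error is thus $O(r_n/p_n)$.

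(b) Sufficiency follows from Theorem 1, again applied to a multiple of $p_n$. For necessity take the model of Theorem 2, in which $\psi\equiv1$. For $2\le t\le2+2^{-n}$,

$$p_n\{\psi_n(t-p_n/2)-\psi_n(2-p_n/2)\}=\Psi_n([2,t])-\Psi_n([2-p_n,t-p_n]).$$

On $[1,2]$, the function $\Psi_n$ changes only at the $X_i$. The probability that some $X_i$ falls into $[2-p_n,2-p_n+2^{-n}]$ is $O(n2^{-n})$, so the last term eventually vanishes. By (3),

$$2\sup_{[3/2,3]}|\psi_n-1|\ge\frac{cH_{n,q}-2\log n}{np_n}.$$

This proves necessity, and the gauge in (4) gives divergence. □

**Proof of Corollary 6.** (a) We first show that the stated conditions are equivalent to $H_{n,q}=o(\sqrt n)$. For $q=\infty$ this follows from $nw(\tau_n)\le H_{n,\infty}$ in one direction and by summation in the other. Let $q=1$. If $mw(\tau_m)\to0$, insert $m=\lceil\epsilon\sqrt n\rceil$ into the definition of $H_{n,1}$. If instead $mw(\tau_m)\ge\epsilon$ for infinitely many $m$, then $H_{n,1}\ge\min(1,\epsilon)\sqrt n$ for the corresponding $n=m^2$.

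Suppose that $H_{n,q}=o(\sqrt n)$. The process satisfies (5), so (6) gives $\rho_n=o(\sqrt n)$ almost surely. Fix a level $l_0$. For each $l_0<l\le d$, apply (8) with $x=l$ to the at most $2^l$ increments $\zeta_n([t_l,t_{l-1}])$. Outside an event of probability at most $2\sum_{l>l_0}(2/e)^l$, we obtain

$$\sup_t\frac{|\zeta_n(t_{l_0})-\zeta_n(t)|}{\sqrt n}\le\sum_{l>l_0}\sqrt{2\kappa l2^{-l}}+\frac{gd^2+\rho_n+n\sqrt{\kappa2^{-d}}}{\sqrt n}.$$

The last term tends to zero, and both series are small for large $l_0$. This is the finite partition criterion for asymptotic tightness. With the multivariate central limit theorem it yields weak convergence to a tight Gaussian process (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.6). Such a process is continuous in its standard deviation semimetric (ibid., Example 1.5.10), and hence continuous by (5).

Suppose that $H_{n,q}\ne o(\sqrt n)$. Take the centered continuous process $\eta\xi Y$ of Appendix B, with time rescaled to $[0,1]$. By the remark after (13) and Step 4 there, its normalized sums have, along a subsequence, increments bounded away from zero over intervals of length at most $2^{-n}$, with probability tending to one. They cannot converge to a continuous process.

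(b) The two sufficient conditions follow from (a), using $Ev_k(Z)\le gP(V>k)$ and $v_k(Z)\le\omega(g/k)$. For the last claim, take the counterexample just given with $q=\infty$ and $w(k)=(1+\log^*k)^{-1/2}$. For $|I|\le h<1$ and $j(h):=\lceil\log_2(1/h)/2\rceil$,

$$|Y(I)|\le\sup_ja_j\min(1,2^jh)\le\max\big(\sqrt h,\ a_{j(h)}\big)=O\big((\log^*(1/h))^{-1/2}\big).\qquad\square$$
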